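\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ical}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{The Local Maxima of Area for Convex Small Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every \(n\ge5\) we classify the local maximisers of area among strictly convex \(n\)-gons of diameter at most one. Each odd cycle with pendant edges is the diameter graph of exactly one stationary polygon, up to congruence. The local maximisers are those of these polygons whose Lagrange multipliers are all positive. Every one of them is strict and has a negative definite reduced Hessian.

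For large \(n\), the number of noncongruent local maximisers lies between \(1.618^n\) and \(1.755^n\). The least area of a local maximiser is
\[
\frac\pi4-\frac{\pi^3+o(1)}{256\,(\log_2\log_2n)^2},
\]
whereas the greatest differs from \(\pi/4\) by a quantity of order \(n^{-2}\). The proofs use no machine computation.
\end{abstract}
\maketitle

\section{Prelude}

Suppose that a convex \(n\)-gon of diameter at most one cannot be enlarged by any slight displacement of its vertices that respects this bound. Must it have the largest possible area, and if not, how far short can it fall? A polygon of diameter at most one is called small. We consider strictly convex small polygons throughout.

The global maximisers are understood. For odd \(n\) they are regular, by a theorem of Reinhardt \cite{reinhardt}. The cases \(n=6\) and \(n=8\) are due to Graham \cite{graham} and to Audet, Hansen, Messine and Xiong \cite{ahmx}. Foster and Szab\'o \cite{fs} proved that, for even \(n\ge6\), the pairs of vertices at unit distance in a global maximiser form a cycle of length \(n-1\) with one pendant edge. Starting from that graph, Trela \cite{trela} has recently proved that the maximiser is unique for even \(n\ge8\). For either parity the largest area is \(\pi/4-5\pi^3/(48n^2)+O(n^{-3})\); see \cite{mossinghoff,bm,trela2}.

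Much less is known about local maximisers, although they are what nonlinear programming aims to deliver \cite{bingane}. The problem belongs to the COPS collection of test problems, whose authors warn that it has many local solutions \cite{cops}. Ayala Hoffmann and L\'opez Guti\'errez \cite{al} studied a sufficient condition for local maximality, which we call stability. It asks for independent constraint gradients, positive multipliers and a negative definite reduced Hessian. They verified it by interval arithmetic for one polygon \(Q_n\) for each even \(n\) with \(6\le n\le64\), and showed that it fails at an optimal quadrilateral. We know of no earlier description or count of the local maximisers up to congruence.

We prove that this failure is confined to quadrilaterals: for \(n\ge5\), every local maximiser is stable. Its diameter graph is an odd cycle with pendant edges. We record such a graph by a cyclic word \(m=(m_1,\dots,m_k)\) with sum \(n\), where \(m_j-1\) pendant edges are attached to the \(j\)th vertex of the cycle. Every word belongs to exactly one stationary polygon \(P(m)\), and the reduced Hessian of \(P(m)\) is always negative definite. Local maximality therefore comes down to the signs of \(k\) multipliers, which are explicit functions of the angles of \(P(m)\).

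These signs determine the answer to the opening question. If they are all positive, then no two consecutive entries of \(m\) exceed \(1\). For long words with entries in \(\{1,2,3\}\) the converse holds, so there are exponentially many local maximisers. Large entries are also possible, provided they alternate with ones and grow no faster than by repeated squaring, up to constants. The alternation must break somewhere because \(k\) is odd. This forces \(k\ge4\log_2\log_2n-O(1)\), and the bound is attained. As a result, the areas of all local maximisers tend to \(\pi/4\), but the least of them is
\[
\frac\pi4-\frac{\pi^3}{256\,(\log_2\log_2n)^2}+O\bigl((\log\log n)^{-3}\bigr).
\]

Part of our method is due to Trela. For the word \((2,1,\dots,1)\), he found the centre and the conserved quantity of Proposition~\ref{prop:centre}, and he proved uniqueness through the concavity of an auxiliary function \cite{trela}. The uniqueness proof in Theorem~\ref{thm:word} adapts that argument to arbitrary words. The small angle equations of Lemma~\ref{lem:scaled} appear for the same word in \cite{trela2}. What we add is existence for every word, the sign of the reduced Hessian of the area itself, the exclusion of all other local maximisers, and the analysis of the multipliers.

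Section~\ref{sec:fans} describes diameter graphs. Sections~\ref{sec:first} and~\ref{sec:second} construct \(P(m)\) and compute its second variation. Section~\ref{sec:acyclic} excludes acyclic graphs and vanishing multipliers, and Section~\ref{sec:signs} studies the signs of the multipliers. The main theorem is stated and proved in Section~\ref{sec:main}.

\section{Small polygons and their fans}\label{sec:fans}

Write \(J(x,y)=(-y,x)\) and \(e(\varphi)=(\cos\varphi,\sin\varphi)\).

\begin{definition}
A \emph{small \(n\)-gon} is a tuple \(c\in(\R^2)^n\) that lists the vertices of a strictly convex polygon anticlockwise and satisfies \(\lVert c_i-c_j\rVert\le1\) for all \(i,j\). Its area is \(\Acal(c)=\frac12\sum_i\det(c_i,c_{i+1})\). A \emph{diameter} is a pair of vertices at distance \(1\), and the \emph{diameter graph} has the set \(E(c)\) of diameters as its edges. We call \(c\) a \emph{local maximiser} if \(\Acal(x)\le\Acal(c)\) for all small \(n\)-gons \(x\) near \(c\).
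\end{definition}

\begin{remark}\label{rem:hausdorff}
The same local maximisers arise if we use the Hausdorff metric on convex polygons with at most \(n\) vertices and diameter at most one. Indeed, the midpoint of a side is at distance less than \(1\) from every vertex. A polygon with fewer than \(n\) vertices can therefore be enlarged by pushing such a midpoint outwards. If there are exactly \(n\) vertices, then every nearby competitor has one vertex close to each of them.
\end{remark}

Differentiating the area gives
\begin{equation}\label{eq:grad}
J\nabla_{c_i}\Acal=\tfrac12(c_{i+1}-c_{i-1})\ne0 .
\end{equation}

\begin{definition}
A small \(n\)-gon \(c\) is \emph{stationary} if there are real \emph{multipliers} \(\lambda_{ij}\), one for each diameter, such that
\begin{equation}\label{eq:stat}
\nabla_{c_i}\Acal=\sum_{j:\{i,j\}\in E(c)}\lambda_{ij}(c_i-c_j)\qquad(1\le i\le n).
\end{equation}
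Its constrained second variation is
\[
Q_c(v)=D^2\Acal[v,v]-\sum_{\{i,j\}\in E(c)}\lambda_{ij}\lVert v_i-v_j\rVert^2 .
\]
For \(T\subseteq E(c)\), let \(\Ical_T\) be the space of \(v\in(\R^2)^n\) with \(\langle c_i-c_j,v_i-v_j\rangle=0\) for all \(\{i,j\}\in T\), and put \(\Ical=\Ical_{E(c)}\). A stationary polygon is \emph{stable} if the linear conditions defining \(\Ical\) are independent, all multipliers are positive, and \(Q_c(v)<0\) for every \(v\in\Ical\) that is not an infinitesimal rigid motion.
\end{definition}

Our multipliers are twice those of \cite{al}. The last condition says that the reduced Hessian of \cite{al} is negative definite. We use three standard facts.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Suppose that a smooth curve through a stationary polygon \(c\), with velocity \(v\), preserves the length of every diameter with nonzero multiplier. Then the second derivative of the area along the curve at \(c\) is \(Q_c(v)\) \cite[Thm.~4.3]{al}.
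\item A stable polygon is a strict local maximiser modulo rigid motions \cite[Thm.~4.9]{al}.
\item A local maximiser with independent constraint gradients is stationary, with nonnegative multipliers. Moreover, \(Q_c(v)\le0\) whenever \(\langle c_i-c_j,v_i-v_j\rangle\le0\) on all diameters, with equality on those with positive multiplier \cite[Thms.~12.1 and~12.5]{nw}.
\end{enumerate}

Call \(T\subseteq E(c)\) \emph{covering} if every vertex lies on a member of \(T\). By \eqref{eq:grad}, \(E(c)\) is covering when \(c\) is stationary or a local maximiser.

Fix a covering set \(T\) and give each of its members both orientations. A directed diameter has a head \(p\), a tail \(q\) and a direction \(e=p-q\). The polygon lies in the unit discs about \(p\) and \(q\), so \(p\) is the only maximiser and \(q\) the only minimiser of \(\langle\cdot,e\rangle\) on it. List the directed diameters anticlockwise by direction. Their heads then run once round the boundary, possibly pausing but omitting no vertex, and so do their tails.

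\begin{definition}
A \emph{step} is the passage from one directed diameter of \(T\) to the next. Opposite steps are identified, so the angles of the steps sum to \(\pi\). In a \emph{pivot step} one end, the \emph{pivot}, stays fixed while the other advances along a side. In a \emph{crossing step} each end advances along a side. A \emph{fan} is a maximal run of pivot steps with the same pivot.
\end{definition}

Each side is traversed in exactly one step.

\begin{lemma}\label{lem:graph}
Let \(T\) be a covering set with \(d\) crossing steps.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every fan has total angle at most \(\pi/3\).
\item If \(d\ge1\), then \(T\) is a forest. Its components are the \(d\) runs of diameters between successive crossing steps.
\item If \(d=0\), the number \(k\) of fans is odd and at least \(3\). Their pivots form a cycle, and all other members of \(T\) are pendant edges attached to it.
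\item The linear conditions defining \(\Ical_T\) are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Two diameters with a common end make an angle of at most \(\pi/3\), because their other ends are at distance at most \(1\). This gives (i). Counting sides gives \(|T|=n-d\). If \(d\ge1\), each of the \(d\) runs is connected. A graph with \(n\) vertices, \(n-d\) edges and at most \(d\) components is a forest with exactly \(d\) components, which proves (ii).

The directed diameters with a given head are consecutive. Thus a vertex either is the pivot of exactly one fan or lies on only one member of \(T\). Consecutive fans share the diameter joining their pivots. If \(d=0\), the pivot alternates between head and tail from fan to fan. A half turn exchanges head and tail, so \(k\) is odd, and \(k\ge3\) by (i).

In a linear relation among the conditions, the coefficients of the edges outside the cycle vanish by successive removal of leaves. The remaining coefficients vanish because the two cycle edges at a vertex are not parallel.
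\end{proof}

\begin{definition}
A \emph{word} is a cyclic sequence \(m=(m_1,\dots,m_k)\) of positive integers, of odd length \(k\ge3\). Its \emph{weight} is \(\sum m_j\). A small \(n\)-gon \emph{has word} \(m\) if \(E(c)\) is covering, has no crossing step, and has successive fans of \(m_1,\dots,m_k\) steps.
\end{definition}

In that case the weight is \(n\), and the \(j\)th pivot carries \(m_j-1\) pendant edges.

We need two ways of grouping the terms of the area. Let a step lead from a diameter with midpoint \(M\) and direction \(e\) to one with midpoint \(M'\) and direction \(e'\). Then
\begin{equation}\label{eq:steps}
\Acal=\sum_{\text{steps}}\Bigl(\det(M,M')+\tfrac14\det(e,e')\Bigr).
\end{equation}
A fan with pivot \(Z\), whose moving end travels from \(Z^-\) to \(Z^+\), contributes
\begin{equation}\label{eq:fanarea}
\tfrac12\det(Z^-,Z)+\tfrac12\det(Z,Z^+)+\tfrac12\sum_{\text{steps of the fan}}\det(e,e')
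\end{equation}
to this sum. Both formulae remain valid when the labelled vertices are moved arbitrarily, with \(e\) denoting head minus tail.

\section{First variation and stationary polygons}\label{sec:first}

\begin{lemma}\label{lem:force}
Let \(c\) be stationary, with multipliers vanishing outside a covering set \(T\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item All steps of a fan of \(T\) have the same angle.
\item Let a fan of total angle \(\theta\) be immediately preceded and followed by fans with step angles \(\alpha_-\) and \(\alpha_+\). For a diameter \(f\) of this fan, let \(\psi_f\in[0,\theta]\) be its angle from the first one. Then
\begin{equation}\label{eq:force}
2\sum_f\lambda_f\sin\psi_f=\cos\theta-\cos(\theta+\alpha_+)-(1-\cos\alpha_-).
\end{equation}
The same holds with \(\alpha_-\) and \(\alpha_+\) exchanged and \(\psi_f\) replaced by \(\theta-\psi_f\).
\item If, in addition, the multipliers are nonnegative, then
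\[
\alpha_-<\theta+\alpha_+,\qquad \alpha_+<\theta+\alpha_-,\qquad 2\lambda_f\le\min\{1,\alpha_-+\alpha_+\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex \(Z+e(\varphi)\) between two steps of a fan has neighbours \(Z+e(\varphi-\alpha)\) and \(Z+e(\varphi+\alpha')\), and it lies on only one member of \(T\). By \eqref{eq:grad}, equation \eqref{eq:stat} holds there if and only if \(\alpha=\alpha'\) and the multiplier is \(\sin\alpha\). This proves (i).

At the pivot, after a rotation of coordinates, \eqref{eq:stat} reads
\[
\bigl(e(0)-e(-\alpha_-)\bigr)+\bigl(e(\theta+\alpha_+)-e(\theta)\bigr)=2\sum_f\lambda_fJe(\psi_f).
\]
The first coordinate gives \eqref{eq:force}, and reflection gives its companion. For nonnegative multipliers, \eqref{eq:force} yields \(\cos\alpha_->\cos(\theta+\alpha_+)\), and similarly with \(\alpha_-\) and \(\alpha_+\) exchanged. The left side of the last display is the chord joining the two neighbours of the pivot, so its length is at most \(\min\{1,\alpha_-+\alpha_+\}\). The vectors \(Je(\psi_f)\) have positive inner products with each other, so this length is at least \(2\lambda_f\).
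\end{proof}

Let \(c\) have word \(m\). Denote its pivots by \(Z_j\) and the total angles of its fans by \(\theta_j\), with indices modulo \(k\). \emph{Edge \(j\)} is the diameter \(Z_jZ_{j+1}\), which separates fans \(j\) and \(j+1\), and \(\lambda_j\) is its multiplier. Put \(u_j=Z_{j+1}-Z_j\). In fan \(j\), the vector from the pivot to the moving end turns anticlockwise from \(-u_{j-1}\) to \(u_j\). When the steps of each fan are equal, set
\[
\alpha_j=\frac{\theta_j}{m_j},\qquad t_j=1-\cos\alpha_j\in(0,\tfrac12],\qquad a_j^\pm=1+\frac{t_{j\pm1}-t_j}2 .
\]

\begin{proposition}\label{prop:centre}
Let \(c\) have word \(m\) and equal steps in each fan. Then \(c\) is stationary if and only if there are a point \(O\) and a number \(C\) with
\begin{equation}\label{eq:centre}
4\lVert Z_j-O\rVert^2+2t_j=1+C\qquad\text{for all }j.
\end{equation}
In this case \(O\) lies strictly to the right of each directed line \(Z_jZ_{j+1}\). Let \(b_j/2\) be its distance from that line, and put \(\beta_j^\pm=\angle OZ_jZ_{j\pm1}\). Then
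\begin{gather}
b_j^2+t_j+t_{j+1}+\tfrac14(t_j-t_{j+1})^2=C,\label{eq:energy}\\
m_j\alpha_j=\beta_j^-+\beta_j^+,\qquad \beta_j^-=\arctan\frac{b_{j-1}}{a_j^-},\qquad\beta_j^+=\arctan\frac{b_j}{a_j^+},\label{eq:angles}\\
\lambda_j=\tfrac12(\sin\alpha_j+\sin\alpha_{j+1})-b_j,\label{eq:lambda}\\
\Acal(c)=\tfrac12\sum_jm_j\sin\alpha_j-\tfrac12\sum_jb_j.\label{eq:area}
\end{gather}
\end{proposition}

\begin{proof}
Give the pendant edges of fan \(j\) the multiplier \(\sin\alpha_j\), as their free ends require, and let the \(\lambda_j\) be arbitrary. Let \(S_j^-\) be the midpoint of the last side traversed in fan \(j\), and \(S_j^+\) that of the first side traversed in fan \(j+1\). Define \(b_j\) by \eqref{eq:lambda}, and put
\[
O_j=\tfrac12\bigl(S_j^-+S_j^++\lambda_jJu_j\bigr)=Z_j+\tfrac12a_j^+u_j-\tfrac12b_jJu_j .
\]
By \eqref{eq:grad}, \(S_j^+-S_{j-1}^-=J\nabla_{Z_j}\Acal\). Likewise, \(S_j^--S_{j-1}^+\) is the sum of \(J\nabla_p\Acal=\sin\alpha_j\,J(p-Z_j)\) over the pendant vertices \(p\) of fan \(j\). Hence
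\[
2(O_j-O_{j-1})=J\Bigl(\nabla_{Z_j}\Acal+\sum_p\sin\alpha_j\,(p-Z_j)+\lambda_ju_j-\lambda_{j-1}u_{j-1}\Bigr).
\]
Thus \eqref{eq:stat} holds at \(Z_j\) exactly when \(O_j=O_{j-1}\). As \(\lambda_j\) varies, \(O_j\) runs through the line of points \(O\) with
\[
\lVert O-Z_j\rVert^2-\lVert O-Z_{j+1}\rVert^2=\tfrac12(t_{j+1}-t_j).
\]
So \(c\) is stationary exactly when these \(k\) lines have a common point, which is \eqref{eq:centre}.

We next show that \(b_j>0\). By reflection we may assume \(t_{j+1}\le t_j\), so that \(a_j^+\le1\). The component of \(2(O-Z_j)\) along \(-u_{j-1}\) is \(a_j^-\). Therefore
\[
b_j\sin\theta_j=a_j^--a_j^+\cos\theta_j>1-\tfrac12t_j-\cos\alpha_j>0 .
\]
The formula for \(O_j\) now gives \eqref{eq:angles}. Equation \eqref{eq:centre} becomes \((a_j^+)^2+b_j^2=1+C-2t_j\), which is \eqref{eq:energy}. With \(O\) as origin we have \(\det(Z_j,Z_{j+1})=-b_j/2\), so \eqref{eq:fanarea} gives \eqref{eq:area}.
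\end{proof}

The next lemma will be applied to the triangles \(OZ_jZ_{j+1}\).

\begin{lemma}\label{lem:triangle}
Consider a smooth family of triangles with unit base, height \(h>0\) and acute base angles \(\beta,\beta'\). Let \(r,r'\) be the other sides adjacent to these angles, let \(\xi\) and \(\xi'=1-\xi\) be their projections on the base, and put \(\delta=\beta+\beta'\). Then \(\dot h=r^2\dot\beta+r'^2\dot\beta'\), and
\[
H:=2r\dot r\dot\beta+2r'\dot r'\dot\beta'
=\frac{2(\dot r^2+\dot r'^2)\cos\delta+4\dot r\dot r'}{\sin\delta}
\ge-\frac{\dot\xi^2}{\sqrt{\xi\xi'}} .
\]
\end{lemma}

\begin{proof}
We have \(r^2\dot\beta=\xi\dot h-h\dot\xi\) and \(r'^2\dot\beta'=\xi'\dot h+h\dot\xi\), whose sum is \(\dot h\). Differentiating the cosine rule gives \(r\dot\beta\sin\delta=\dot r'+\dot r\cos\delta\). This and its mirror image give the formula for \(H\). Finally, put \(\kappa=\beta-\beta'\) and use \(r\dot r=\xi\dot\xi+h\dot h\) and \(r'\dot r'=-\xi'\dot\xi+h\dot h\). Completing the square in \(\dot h\) gives
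\[
H=2\sin\delta\bigl((\dot h^2-\dot\xi^2)\cos\kappa-2\dot\xi\dot h\sin\kappa\bigr)
\ge-\frac{2\sin\delta}{\cos\kappa}\,\dot\xi^2=-\frac{2h}{h^2+\xi\xi'}\,\dot\xi^2 ,
\]
and \(h^2+\xi\xi'\ge2h\sqrt{\xi\xi'}\).
\end{proof}

\begin{theorem}\label{thm:word}
For every word \(m\) there is exactly one stationary small polygon \(P(m)\) with that word, up to rigid motion and cyclic relabelling.
\end{theorem}

\begin{proof}
\emph{Existence.} Consider the simplex of all \(\alpha\in[0,\infty)^k\) with \(\sum m_j\alpha_j=\pi\). On it put \(t_j=\min\{1-\cos\alpha_j,1\}\), and define \(a_j^\pm\ge\frac12\) as before. For \(C\ge0\), let
\[
b_j=\max\bigl\{0,\;C-t_j-t_{j+1}-\tfrac14(t_j-t_{j+1})^2\bigr\}^{1/2},
\]
and define \(\beta_j^\pm\) by the last two formulae in \eqref{eq:angles}. The sum of all the \(\beta_j^\pm\) is continuous in \((\alpha,C)\). As a function of \(C\) it vanishes at \(0\), increases strictly where it is positive, and tends to \(k\pi\). It therefore equals \(\pi\) for a unique \(C=C(\alpha)>0\), which depends continuously on \(\alpha\). By Brouwer's theorem, the map \(\alpha\mapsto((\beta_j^-+\beta_j^+)/m_j)_j\) of the simplex to itself has a fixed point. We work at this point.

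Suppose that \(b_j=0\), and by symmetry that \(t_j\ge t_{j+1}\). Then \(0<C\le2t_j\). Hence \(0<\alpha_j\le\beta_j^-<\pi/2\) and \(b_{j-1}>0\), so that
\[
(a_j^-)^2+b_{j-1}^2=1+C-2t_j\le1.
\]
It follows that \(1-t_j=\cos\alpha_j\ge\cos\beta_j^-\ge a_j^-\ge1-t_j/2\), which is absurd. Thus every \(b_j\) is positive.

Put \(r_j=\frac12\sqrt{1+C-2t_j}\). The triangle with unit base and other sides \(r_j,r_{j+1}\) has height \(b_j/2\) and base angles \(\beta_j^+,\beta_{j+1}^-\). Place these triangles one after another, clockwise, about a common apex \(O\). Their apex angles sum to \((k-1)\pi\), a multiple of \(2\pi\). Their bases therefore form a closed path \(Z_1\dots Z_k\). At \(Z_j\), the vector \(-u_{j-1}\) turns anticlockwise to \(u_j\) through a sector of angle \(m_j\alpha_j>0\). These sectors and their opposites tile the circle of directions.

Set \(p(\varphi)=Z_j+e(\varphi)\) if \(e(\varphi)\) lies in the \(j\)th sector, and \(p(\varphi)=Z_j\) if \(-e(\varphi)\) does. This curve is continuous and closed, its derivative is a nonnegative multiple of \(Je(\varphi)\), and \(p(\varphi)-p(\varphi+\pi)=e(\varphi)\). It bounds a Reuleaux polygon of width one, whose unit chords are exactly the segments from \(p(\varphi)\) to \(p(\varphi+\pi)\). Dividing the \(j\)th arc into \(m_j\) equal parts gives a small polygon with word \(m\). By Lemma~\ref{lem:graph}(i), \(\alpha_j\le\pi/3\), so the truncation in \(t_j\) has no effect. The polygon satisfies \eqref{eq:centre} and is stationary.

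\emph{Uniqueness.} Given two stationary polygons with word \(m\), interpolate linearly between their data \((t_1,\dots,t_k,C)\). Along the segment define \(\alpha_j\in(0,\pi/3]\), \(r_j\), \(b_j\) and \(\beta_j^\pm\) by the formulae above. By \eqref{eq:energy}, \(b_j^2\) is concave in the parameter, so the triangles stay nondegenerate. The derivatives \(\dot t_j\), \(\dot C\) and \(2r_j\dot r_j=\dot C/4-\dot t_j/2\) are constant. By \eqref{eq:angles}, the function
\[
F=\sum_j2r_j\dot r_j(\beta_j^-+\beta_j^+)+\tfrac12\sum_j\dot t_jm_j\alpha_j
\]
equals \(\pi\dot C/4\) at both ends of the segment.

In the \(j\)th triangle, \(\xi=\frac12+\frac14(t_{j+1}-t_j)\), so \(\xi\xi'\ge15/64\). Let \(H_j\) be the quantity \(H\) of Lemma~\ref{lem:triangle} for this triangle. Then
\[
\dot F=\sum_jH_j+\sum_j\frac{m_j\dot t_j^2}{2\sin\alpha_j}
\ge-\sum_j\frac{(\dot t_{j+1}-\dot t_j)^2}{2\sqrt{15}}+\sum_j\frac{\dot t_j^2}{\sqrt3}
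\ge\Bigl(\frac1{\sqrt3}-\frac2{\sqrt{15}}\Bigr)\sum_j\dot t_j^2 .
\]
The last constant is positive, so every \(\dot t_j\) vanishes. The two polygons have the same step angles and hence differ by a rigid motion.
\end{proof}

\section{Second variation and stability}\label{sec:second}

The next result makes no assumption on the signs of the multipliers.

\begin{theorem}\label{thm:hessian}
Let \(c=P(m)\) and \(v\in\Ical\). For a step of angle \(\alpha\), let \(\dot\alpha\) be the rate of change of that angle under \(v\). Then
\[
Q_c(v)\le-\tfrac12\sum_{\textup{steps}}\dot\alpha^2\sin\alpha .
\]
In particular, \(Q_c(v)<0\) unless \(v\) is an infinitesimal rigid motion.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:graph}(iv), \(v\) is the velocity of a smooth curve along which all diameters of \(c\) keep unit length. Keep the point \(O\) of Proposition~\ref{prop:centre} fixed. Let \(r_j=\lVert Z_j-O\rVert\), and let \(h_j\) be the distance from \(O\) to the line of edge \(j\). Along the curve, \eqref{eq:fanarea} gives \(\Acal=\frac12\sum_{\text{steps}}\sin\alpha-\sum_jh_j\), and the step angles of fan \(j\) sum to \(\beta_j^-+\beta_j^+\). Lemma~\ref{lem:triangle} therefore gives
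\[
\dot\Acal=\sum_j\ \sum_{\text{steps of fan }j}\bigl(\tfrac12\cos\alpha-r_j^2\bigr)\dot\alpha .
\]
At \(c\), every bracket equals \((1-C)/4\) by \eqref{eq:centre}. The step angles always sum to \(\pi\), so the terms in \(\ddot\alpha\) cancel when we differentiate again. By (F1),
\[
Q_c(v)=-\tfrac12\sum_{\text{steps}}\dot\alpha^2\sin\alpha-\sum_jH_j ,
\]
where \(H_j\) belongs to the triangle \(OZ_jZ_{j+1}\).

The inequality \(\sum H_j\ge0\) is a case of Wirtinger's inequality. The numbers \(\delta_j=\beta_j^++\beta_{j+1}^-\) sum to \(\pi\), so we may divide \([0,\pi]\) into intervals of these lengths. On the \(j\)th interval let \(f\) solve \(f''+f=0\) with end values \((-1)^j\dot r_j\) and \((-1)^{j+1}\dot r_{j+1}\). The integral of \(f'^2-f^2\) over this interval is the increment of \(ff'\), which equals \(H_j/2\) by Lemma~\ref{lem:triangle}. Since \(k\) is odd, \(f\) extends continuously with \(f(\varphi+\pi)=-f(\varphi)\). Its Fourier series has only odd frequencies, so \(\int_0^\pi(f'^2-f^2)\ge0\).

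Finally, if every \(\dot\alpha\) vanishes, then all edges of the connected diameter graph rotate at the same rate, and \(v\) is an infinitesimal rigid motion.
\end{proof}

\begin{definition}
A word \(m\) is \emph{admissible} if the data of \(P(m)\) satisfy
\begin{equation}\label{eq:adm}
C<\sin^2\frac{\alpha_j+\alpha_{j+1}}2+2-\cos\alpha_j-\cos\alpha_{j+1}\qquad\text{for all }j.
\end{equation}
\end{definition}

Since \((\sin\alpha+\sin\alpha')^2+(\cos\alpha-\cos\alpha')^2=4\sin^2\frac{\alpha+\alpha'}2\), equations \eqref{eq:energy} and \eqref{eq:lambda} show that the \(j\)th inequality in \eqref{eq:adm} is equivalent to \(\lambda_j>0\). The pendant multipliers \(\sin\alpha_j\) are always positive. Hence \(P(m)\) is stable if and only if \(m\) is admissible.

\section{The acyclic case}\label{sec:acyclic}

We now show that, for \(n\ge5\), the diameters with positive multiplier at a local maximiser cannot form a forest.

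\begin{lemma}\label{lem:connected}
If \(c\) is a local maximiser and \(n\ge5\), then \(E(c)\) has at most one crossing step.
\end{lemma}

\begin{proof}
Suppose there are \(d\ge2\) crossing steps. Number the diameters cyclically, with midpoints \(M_i\), and let one component consist of the diameters \(a,\dots,b\). Let \(v_\tau\) translate this component by \(\tau\in\R^2\) and fix the other vertices. By \eqref{eq:steps}, for every \(x\in(\R^2)^n\),
\[
\Acal(x+v_\tau)-\Acal(x)=\det(\tau,W(x)),\qquad W=M_{b+1}+M_b-M_a-M_{a-1},
\]
where \(W\) is regarded as a linear function of the vertices. The bilinear form of \(Q_c\) therefore takes the value \(\det(\tau,W(w))\) at \((v_\tau,w)\). In particular \(Q_c(v_\tau)=0\). Since \(v_\tau\in\Ical\) and \(Q_c\le0\) on \(\Ical\) by (F3), it follows that \(W(w)=0\) for all \(w\in\Ical\).

If \(b>a\), the end of diameter \(b\) that has just advanced is a leaf. Rotating it about the other end gives a vector \(w\in\Ical\) that moves \(M_b\) and no other midpoint, a contradiction. So every component is a single diameter, \(d=n/2\ge3\), and \(W=M_{a+1}-M_{a-1}\). Translating diameter \(a+1\) alone now gives a contradiction.
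\end{proof}

\begin{lemma}\label{lem:tree}
Let \(c\) be stationary, with nonnegative multipliers that vanish outside a covering set \(T\) with exactly one crossing step. If \(Q_c\le0\) on \(\Ical_T\), then \(n=4\).
\end{lemma}

\begin{proof}
Number the fans of the tree \(T\) as \(1,\dots,k\), starting after the crossing step. Here \(k\) may have either parity. By Lemma~\ref{lem:force}(i), fan \(j\) has \(m_j\) steps of a common angle \(\alpha_j=\theta_j/m_j\). Let \(Z_j\) be its pivot, let \(Z_0\) be the first position of the moving end in fan \(1\), and let \(Z_{k+1}\) be its last position in fan \(k\). Write \(Z_{j+1}-Z_j=(-1)^{j+1}e_j\) for \(0\le j\le k\), and let \(\lambda_j\) be the multiplier of this diameter. Then \(e_j\) is obtained from \(e_{j-1}\) by rotation through \(\theta_j\).

Let \(M_0,M_k\) be the midpoints of \(Z_0Z_1\) and \(Z_kZ_{k+1}\). The crossing step leads from \((M_k,e_k)\) to \((M_0,-e_0)\). In \eqref{eq:steps} and \eqref{eq:fanarea}, the determinants of position vectors add up to twice the signed area of the closed path \(M_0Z_1\dots Z_kM_k\). With \(w_0=w_k=\frac12\) and \(w_j=1\) otherwise, we obtain
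\begin{equation}\label{eq:tree}
\Acal=\tfrac12\sum_{\text{pivot steps}}\det(e,e')+\sum_{0\le i<j\le k}(-1)^{j-i}w_iw_j\det(e_i,e_j)+\tfrac14\det(e_0,e_k).
\end{equation}
The edge vectors of a tree are free coordinates modulo translation. In these coordinates, \eqref{eq:stat} says that the gradient of \(\Acal\) with respect to an edge vector is that vector times its multiplier. So \(\Acal\) is critical in the directions of the edges, and \(\lambda_j\) is the sum of the terms of \eqref{eq:tree} that contain \(e_j\).

If \(k=1\), then \(\Acal=\frac12m_1\sin(\theta_1/m_1)\), which is not critical in \(\theta_1\).

If \(k=2\), then \(0\le2\lambda_1=\sin\alpha_1+\sin\alpha_2-\sin\theta_1-\sin\theta_2\). This forces \(m_1=m_2=1\), and so \(n=4\).

If \(k=3\), then
\[
2\Acal=\sum_jm_j\sin\frac{\theta_j}{m_j}-\sin\theta_1-2\sin\theta_2-\sin\theta_3+\sin(\theta_1+\theta_2)+\sin(\theta_2+\theta_3).
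\]
Criticality in \(\theta_1\) gives \(\cos(\theta_1+\theta_2)=\cos\theta_1-\cos\alpha_1\le0\), and likewise \(\cos(\theta_2+\theta_3)\le0\). Criticality in \(\theta_2\) then gives \(2\cos\theta_2\le\cos\alpha_2<1\). This contradicts \(\theta_2\le\pi/3\).

If \(k\ge4\), put \(\sigma=\theta_2+\theta_3\le2\pi/3\). Lemma~\ref{lem:force}(iii) at \(Z_2\) and \(Z_3\) gives \(\lambda_1,\lambda_3\le\frac12\) and
\[
2\lambda_1\le\alpha_1+\alpha_3<\theta_2+2\theta_3,\qquad
2\lambda_3\le\alpha_2+\alpha_4<2\theta_2+\theta_3 .
\]
Rotate \(e_1\) and \(e_3\) at unit speed and keep all other edge vectors fixed. The term \(\det(e_1,e_3)=\sin\sigma\) of \eqref{eq:tree} stays constant. Every other term containing \(e_1\) or \(e_3\) has second derivative equal to its negative. By (F1) and the hypothesis, \(2\sin\sigma-\lambda_1-\lambda_3\le0\). Hence
\[
\sin\sigma\le\min\{\tfrac12,\tfrac34\sigma\}.
\]
The first bound gives \(\sigma\le\pi/6\). In that range \(\sin\sigma\ge3\sigma/\pi\), which contradicts the second.
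\end{proof}

\begin{proposition}\label{prop:necessary}
Every local maximiser with \(n\ge5\) is \(P(m)\) for an admissible word \(m\).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:graph}(iv), fact (F3) applies to the local maximiser \(c\). Lemmas~\ref{lem:connected} and~\ref{lem:tree} show that \(E(c)\) has no crossing step. Thus \(c=P(m)\) for some word \(m\), and all \(\lambda_j\ge0\).

Suppose \(\lambda_j=0\), and let \(T\) be \(E(c)\) without edge \(j\). This set is covering, and the two steps adjacent to edge \(j\) merge into its only crossing step. For \(v\in\Ical_T\), one of \(\pm v\) does not lengthen edge \(j\) to first order, so \(Q_c(v)\le0\) by (F3). This contradicts Lemma~\ref{lem:tree}.
\end{proof}

\section{The signs of the multipliers}\label{sec:signs}

For a word \(m\), rescale the data of \(P(m)\) by setting
\[
\eps=\sqrt{C/3},\qquad x_j=\alpha_j/\eps,\qquad y_j=b_j/\eps .
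\]
From now on, all implied constants are absolute.

\subsection{The rescaled equations}

\begin{lemma}\label{lem:scaled}
For every word, \(k\eps\) lies between two positive absolute constants, and \(m_jx_j\) and \(y_j\) are \(O(1)\). Moreover,
\begin{gather}
y_j^2+\tfrac12(x_j^2+x_{j+1}^2)=3+O(\eps^2),\label{eq:s1}\\
m_jx_j=y_{j-1}+y_j+O(\eps^2),\label{eq:s2}\\
2\lambda_j/\eps=x_j+x_{j+1}-2y_j+O(\eps^2),\label{eq:s3}\\
\sum_jy_j=\frac\pi{2\eps}+O(\eps),\qquad \Acal(P(m))=\frac\pi4-\frac\pi4\eps^2+O(\eps^4).\label{eq:s4}
\end{gather}
If \(m_j=1\), then
\begin{equation}\label{eq:s5}
y_{j-1},\ y_j=1+O(x_{j-1}^2+x_{j+1}^2+\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
We have \(\frac34\le a_j^\pm\le\frac54\) and \(b_j\le\sqrt C\), so \(\theta_j\le\frac83\sqrt C\) by \eqref{eq:angles}. Conversely, \(b_j\le\frac54\tan\theta_j\) and \(t_j\le\theta_j^2/2\) give \(\sqrt C=O(\theta_j+\theta_{j+1})\). Summing over \(j\) proves the first assertion. Taylor expansion of \eqref{eq:energy}--\eqref{eq:lambda} gives \eqref{eq:s1}--\eqref{eq:s3}.

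The numbers \(a_j^+\) and \(a_{j+1}^-\) are \(1+O(\eps^2)\) and have sum \(2\). Hence \(\beta_j^++\beta_{j+1}^-=2b_j-\frac23b_j^3+O(\eps^5)\), and
\[
\sum b_j=\frac\pi2+\frac13\sum b_j^3+O(\eps^4).
\]
This gives the first part of \eqref{eq:s4}. Substituting it in \eqref{eq:area}, and using \(\theta_j=b_{j-1}+b_j+O(\eps^3)\), we find that, up to errors \(O(\eps^4)\),
\[
\frac\pi4-\Acal=\frac1{12}\sum\theta_j\alpha_j^2+\frac16\sum b_j^3
=\frac16\sum b_j\Bigl(b_j^2+\frac{\alpha_j^2+\alpha_{j+1}^2}2\Bigr)=\frac{\pi C}{12}.
\]

For \eqref{eq:s5}, put \(\eta=x_{j-1}^2+x_{j+1}^2+\eps^2\), which we may assume to be small. Both \(y_{j-1}^2\) and \(y_j^2\) equal \(3-\frac12(y_{j-1}+y_j)^2+O(\eta)\). Thus \(y_{j-1}+y_j\ge1\), then \(y_{j-1}-y_j=O(\eta)\), and finally \(3y_j^2=3+O(\eta)\).
\end{proof}

\subsection{Necessary conditions}

Call a word \emph{separated} if no two cyclically consecutive entries both exceed \(1\).

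\begin{lemma}\label{lem:necessary}
Let \(m\) be admissible.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Of any two consecutive fans, at least one has \(m_j=1\) and \(x_j>1\). In particular, \(m\) is separated.
\item There is an absolute constant \(K\) such that \(x_{j\pm2}^2\le Kx_j\) for all \(j\).
\end{enumerate}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:adm} increases in both angles. So there is \(\gamma\in(0,\pi/3)\) with \(C=\sin^2\gamma+2-2\cos\gamma\), and \(\max\{\alpha_j,\alpha_{j+1}\}>\gamma\) for every \(j\). Since \(C\le2\gamma^2\), we have \(\gamma>\eps\). For (i), it remains to show that \(\alpha_j>\gamma\) implies \(m_j=1\).

Suppose that \(\alpha_j>\gamma\) and \(m_j\ge2\). By \eqref{eq:angles} and symmetry we may assume \(\beta_j^+\ge\alpha_j\), that is, \(b_j\ge a_j^+\tan\alpha_j\). As \(a_j^+>\cos\alpha_j\), this gives \(b_j>\sin\alpha_j\). Now \(\lambda_j>0\) and \eqref{eq:lambda} give \(\alpha_{j+1}>\alpha_j\). But then \eqref{eq:energy} yields \(C>\sin^2\gamma+2-2\cos\gamma\), a contradiction.

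For (ii), Lemma~\ref{lem:force}(ii) applied to fan \(j\pm1\) gives
\[
1-\cos\alpha_{j\pm2}\le\cos\theta_{j\pm1}-\cos(\theta_{j\pm1}+\alpha_j)\le\alpha_j(\theta_{j\pm1}+\alpha_j)=O(\eps\alpha_j).\qedhere
\]
\end{proof}

\subsection{Sufficient conditions}

\begin{proposition}\label{prop:sufficient}
There is an absolute constant \(k_0\) such that the following words are admissible whenever their length is at least \(k_0\):
\begin{enumerate}[label=\textup{(\roman*)}]
\item the separated words with entries in \(\{1,2,3\}\);
\item the words \((1,\mu_1,1,\mu_2,\dots,1,\mu_g,1)\) in which \(\mu_1=\mu_g=2\), all \(\mu_i\ge2\), and \(\mu_{i'}\le\max\{3,\mu_i^2/2\}\) whenever \(|i-i'|=1\).
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the errors \(O(\eps^2)\) in \eqref{eq:s1}--\eqref{eq:s3}. Each of the finitely many conclusions below rests on a strict inequality between absolute constants, so these errors are harmless when \(k\) is large.

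\emph{Bounds for all long separated words.}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every edge has \(y>0.4\). Otherwise an adjacent fan has \(x^2\ge2.84\). The other edge of that fan has \(y'\ge x-0.4>1.28\), and \(1.28^2+1.42>3\) contradicts \eqref{eq:s1}.
\item Every edge has \(y<1.3\). Indeed, it borders a fan with one step, for which \(x\ge y+0.4\), and \(1.3^2+\frac12\,1.7^2>3\).
\item A fan with at least two steps has \(x<1.2\). Indeed, one of its edges has \(y\ge x\), the fan beyond that edge has one step, and \(1.2^2+\frac12(1.2^2+1.6^2)>3\).
\item Both edges of such a fan have \(y>0.6\), by (b), (c) and \(0.6^2+\frac12(1.2^2+1.9^2)<3\).
\item A fan lying between two such fans has \(x>1.7\). Otherwise both of its edges have \(y^2\ge3-\frac12(1.7^2+1.2^2)>0.9^2\), and \eqref{eq:s2} gives \(x>1.8\).
\end{enumerate}
If \(m_{j+1}=1\), then \eqref{eq:s2} and \eqref{eq:s3} give
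\begin{equation}\label{eq:test}
2m_j\lambda_j/\eps=y_{j-1}+m_jy_{j+1}-(m_j-1)y_j .
\end{equation}
The right side exceeds \(0.8\) if \(m_j=1\), and it exceeds \(0.6+0.8-1.3=0.1\) if \(m_j=2\). By symmetry, every edge whose two fans have at most two steps each has a positive multiplier.

\emph{The words in} (i). It remains to treat \(m_j=3\) in \eqref{eq:test}. Suppose that all fans have \(x\ge\zeta\), and that some edge of a fan with three steps has \(y\le\eta\). That fan has \(x\le X:=(\eta+1.3)/3\). The fan beyond the edge has one step. Subtracting the equations \eqref{eq:s1} for its two edges shows that its other edge has \(y'^2\le\eta^2+\frac12(X^2-\zeta^2)\). Hence
\[
3\le\eta^2+\tfrac12X^2+\tfrac12\Bigl(\eta+\sqrt{\eta^2+\tfrac12(X^2-\zeta^2)}\Bigr)^2 .
\]
By (a) and (d) we may take \(\zeta=0.4\), and for \(\eta=0.9\) the right side is then less than \(2.89\). So the edges of fans with three steps have \(y>0.9\), which allows \(\zeta=0.6\). For \(\eta=0.93\) the right side is now less than \(2.97\). These edges therefore have \(y>0.93\).

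Let \(p\) and \(q\) be the least and greatest of the \(y_j\). At an edge with \(y=p\), both fans have \(x\le p+q\). At an edge with \(y=q\), one fan has \(x\ge p+q\). The other has \(x\ge(q+0.93)/3\), by (a), (d) and the last paragraph. Thus
\[
p^2+(p+q)^2\ge3,\qquad q^2+\tfrac1{18}(q+0.93)^2+\tfrac12(p+q)^2\le3 .
\]
If \(q\ge1.18\), the second inequality gives \(p+q<1.65\) and \(p<0.47\), contradicting the first. So \(q<1.18\). Then \(p>0.48\), because \(0.48^2+1.66^2<3\). For \(m_j=3\), the right side of \eqref{eq:test} therefore exceeds \(0.93+1.44-2.36=0.01\).

\emph{The words in} (ii). The three edges inside the cyclic block \(2,1,1,2\) have been treated. Every other edge borders a fan \(j\) with \(m_j=1\) and \(m_{j\pm1}\ge2\), and by symmetry we may assume that it is edge \(j\). For this fan, \eqref{eq:force} is the exact identity
\[
\lambda_j\sin\alpha_j=\sin\frac{\alpha_{j+1}}2\,\sin\Bigl(\alpha_j+\frac{\alpha_{j+1}}2\Bigr)-\sin^2\frac{\alpha_{j-1}}2 .
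\]
Each sine equals its argument times \(1+O(\eps^2)\). It is thus enough to bound the ratio
\[
x_{j+1}(2x_j+x_{j+1})/x_{j-1}^2
\]
below by a constant greater than \(1\). By (b) and (d), \(1.2\le m_{j\pm1}x_{j\pm1}\le2.6\). If \(m_{j+1}\le3\), then (c) and (e) show that the ratio is at least \(0.4\cdot3.8/1.2^2>1.05\). Otherwise \(m_{j+1}\le m_{j-1}^2/2\), and the ratio is at least \(2\cdot1.2\cdot3.4/2.6^2>1.2\).
\end{proof}

\section{The main theorem}\label{sec:main}

Let \(\omega_-=(1+\sqrt5)/2=1.61803\ldots\), and let \(\omega_+=1.75487\ldots\) be the real root of \(\omega(\omega-1)^2=1\).

\begin{theorem}\label{thm:main}
The local maximisers of area among strictly convex small \(n\)-gons, \(n\ge5\), have the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.5\baselineskip]
\item \emph{Classification:} they are exactly the polygons \(P(m)\) with \(m\) an admissible word of weight \(n\). Two of them are congruent if and only if their words agree up to cyclic shift and reversal.
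\item \emph{Nondegeneracy:} a small \(n\)-gon is a local maximiser if and only if it is stable. In particular, every local maximiser is strict modulo rigid motions.
\item \emph{Number:} the number \(N(n)\) of their congruence classes satisfies \(N(n)\le\omega_+^n\). There is an absolute constant \(c_0>0\) such that \(N(n)\ge c_0\,\omega_-^n/n\) for all sufficiently large \(n\).
\item \emph{Least area:} with \(\ell=\log_2\log_2n\), the least area of a local maximiser is
\[
\frac\pi4-\frac{\pi^3}{256\,\ell^2}+O(\ell^{-3})\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:necessary}, a local maximiser is \(P(m)\) with \(m\) admissible. Such a polygon is stable by Section~\ref{sec:second}, and a stable polygon is a strict local maximiser by (F2). A congruence preserves the diameter graph, and a reflection reverses the word. Together with Theorem~\ref{thm:word}, this proves (i) and (ii).

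\emph{Proof of} (iii). An admissible word is separated. After a cyclic shift it is therefore a concatenation of blocks \((1)\) and \((\mu,1)\) with \(\mu\ge2\). There is one block of each weight \(1,3,4,5,\dots\), and \(\omega_+^{-1}+\sum_{i\ge3}\omega_+^{-i}=1\). By induction, there are at most \(\omega_+^n\) concatenations of weight \(n\).

For the lower bound, use only the blocks \((1)\), \((2,1)\) and \((3,1)\). The concatenations of odd length, counted by weight, have generating function
\[
\frac12\Bigl(\frac1{1-z-z^3-z^4}-\frac1{1+z-z^3-z^4}\Bigr).
\]
The denominators factor as \((1-z-z^2)(1+z^2)\) and \((1+z)(1-z^3)\), so the coefficient of \(z^n\) is asymptotic to a positive multiple of \(\omega_-^n\). These words have length at least \(n/2\), and for large \(n\) they are admissible by Proposition~\ref{prop:sufficient}(i). At most \(2n\) of them give the same congruence class.

\emph{Proof of} (iv). By \eqref{eq:s4}, it is enough to show that, for large \(n\), every admissible word of weight \(n\) satisfies
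\begin{equation}\label{eq:goal}
\frac\pi{2\eps}\ge4\ell-O(1),
\end{equation}
and that some admissible word of weight \(n\) has \(\pi/(2\eps)=4\ell+O(1)\).

Let \(m\) be admissible. If \(k\ge\sqrt n\), then \eqref{eq:goal} follows from \(k\eps=O(1)\). Otherwise some entry, which we index by \(0\), is at least \(\sqrt n\). Then \(x_0=O(n^{-1/2})\), so \(x_0\le Kn^{-1/3}\) for large \(n\). Iterating Lemma~\ref{lem:necessary}(ii) in both directions gives
\[
x_{2i}\le K\,2^{-2^{\ell-|i|}/3}\qquad(i\in\mathbb Z).
\]
Hence there is an integer \(L=\ell-O(1)\) such that
\[
x_{2i}\le1\quad(|i|\le L),\qquad\sum_{|i|\le L}x_{2i}^2=O(1).
\]
If \(k\le4L+1\), then two of these even indices differ by \(k-1\), because \(k\) is odd. They label consecutive fans, contrary to Lemma~\ref{lem:necessary}(i). Thus \(k>4L+1\), and the edges \(-2L,\dots,2L-1\) are distinct. By Lemma~\ref{lem:necessary}(i) again, \(m_j=1\) for every odd \(j\) with \(|j|<2L\). Summing \eqref{eq:s5} over these \(j\) gives \(\sum y_j\ge4L-O(1)\). By \eqref{eq:s4}, this proves \eqref{eq:goal}.

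To construct a word attaining the bound, set \(\nu_0=2\), \(\nu_1=3\) and \(\nu_i=2^{2^{i-2}+1}\) for \(i\ge2\). Then \(\nu_{i+1}\le\max\{3,\nu_i^2/2\}\) for all \(i\). Put \(s=\lceil\ell\rceil+2\), so that \(\nu_s>n\). Let \(g=2s+1\) and
\[
(U_1,\dots,U_g)=(\nu_0,\dots,\nu_{s-1},\nu_s,\nu_{s-1},\dots,\nu_0).
\]
Start from the word \((1,\mu_1,\dots,1,\mu_g,1)\) with all \(\mu_i=2\), whose weight \(3g+1\) is less than \(n\) for large \(n\). Repeatedly add \(1\) to a least entry \(\mu_i\) among those with \(\mu_i<U_i\), and stop when the weight is \(n\). At that point there is an integer \(B\ge2\) with
\[
\min\{U_i,B\}\le\mu_i\le\min\{U_i,B+1\}\qquad\text{for all }i.
\]

Let \(|i-i'|=1\). Either \(\mu_i=U_i\) and \(\mu_{i'}\le U_{i'}\), or \(\mu_i\ge B\) and \(\mu_{i'}\le\mu_i+1\). In both cases \(\mu_{i'}\le\max\{3,\mu_i^2/2\}\). Also \(\mu_1=\mu_g=2\). The word has length \(k=2g+1=4\ell+O(1)\), so for large \(n\) it is admissible by Proposition~\ref{prop:sufficient}(ii).

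Since \(g(B+1)\ge n-g-1\), we have
\[
\sum_i\mu_i^{-2}\le2\sum_i\nu_i^{-2}+gB^{-2}=O(1).
\]
The fan with \(\mu_i\) steps has \(x=O(1/\mu_i)\). Applying \eqref{eq:s5} to the \(g-1\) fans between successive entries \(\mu_i\) accounts for all but three edges. It gives \(\sum y_j=k+O(1)\), and hence \(\pi/(2\eps)=4\ell+O(1)\).
\end{proof}

\begin{remark}
For even \(n\ge6\), a global maximiser has the word \((2,1,\dots,1)\) by the theorem of Foster and Szab\'o \cite{fs}. Theorem~\ref{thm:main} shows that it is stable for every such \(n\). It also recovers the uniqueness proved by Trela \cite{trela} for \(n\ge8\). The polygons \(Q_n\), \(6\le n\le64\), of \cite{al} are strictly convex and stationary with this word, so they are the global maximisers.
\end{remark}

\begin{remark}
Admissibility is the system of inequalities \eqref{eq:adm} for the uniquely determined angles of \(P(m)\). The necessary and the sufficient conditions of Section~\ref{sec:signs} do not coincide, and we have not determined whether \(N(n)^{1/n}\) converges. The theorem says nothing about local maxima of the signed area among self-intersecting polygons.
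\end{remark}

\end{document}
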